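\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Indi}{\mathbb{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Loc}{\mathfrak{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hq}{\hat q}
\newcommand{\hJ}{\hat J}

\title{Planning with Particle Beliefs:\\ Sharp Particle Complexity in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

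\begin{document}
\maketitle

\begin{abstract}
A standard way to plan in a large POMDP is to replace the belief by $N$ weighted particles and to solve the MDP whose states are particle sets. How large must $N$ be for the resulting policy to be $\epsilon$-optimal? The guarantees of \citet{du} and \citet{lim} involve quantities that are exponential in the horizon $H$ even for two-state models. Classical analyses of filtering do not cover a planner that sees the particles and exploits their noise.

We answer the question for the bootstrap filter, with no assumption of mixing, observability, or bounded likelihood ratios. The planning error is at most of order $H\,\Loc_N(H^{-1/2})+\sqrt{H/N}$, where $\Loc_N(\sigma)$ is the local Rademacher complexity of the $\alpha$-vectors at radius $\sigma$. A converse, valid for every function class, shows that the first term is unavoidable. As a result, the worst-case number of particles is $\Theta(dH/\epsilon^2)$ when the $\alpha$-vectors have dimension $d$, whatever the numbers of states, actions, and observations. When their metric entropy at scale $\gamma$ is $d\gamma^{-p}$, it is $\Theta(dH^{1+p/2}/\epsilon^2)$ for $p<2$ and $\Theta(d(H/\epsilon)^p)$ for $p>2$.
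\end{abstract}

\section{Introduction}
Optimal control under partial observability requires the posterior over the latent state, which is rarely available in closed form. Many practical planners therefore represent the posterior by a particle filter \citep{gordon} and treat the particle set as the state of a fully observed problem \citep{thrun,sunberg}. This problem is known as the \textit{particle-belief MDP} \citep{lim}. Any MDP solver can be applied to it, at a cost of $N$ simulator calls per transition.

The choice of $N$ is poorly understood. \citet{du} asked whether particle filtering is provably efficient for planning. For linear systems they gave a bound proportional to the inverse likelihood of the observation sequence. \citet{lim} gave a guarantee for general particle-belief MDPs in terms of the largest importance weight of a latent trajectory. Both quantities equal $2^H$ when the latent states are independent fair bits that are observed exactly. This reflects a real weakness of the filters in these works, which never resample. Resampling is the usual remedy, but it adds fresh noise at every step, and an optimizing planner will choose whichever actions that noise makes look good. We are led to ask:
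\begin{center}
\textit{Which property of a POMDP determines how many particles planning needs,\\ and how does this number grow with the horizon?}
\end{center}
In this paper, we treat the question as one of overfitting. The relevant hypothesis class consists of the \textbf{$\alpha$-vectors}, which give the value of a policy as a function of the latent state. Summing the sampling errors over time bounds the loss by $H$ times the Rademacher complexity of this class. Our main theorem replaces this complexity by its \textbf{local} version at radius $H^{-1/2}$ (Section~\ref{sec:upper}). We then prove a converse and obtain matching bounds on the number of particles (Section~\ref{sec:lower}; see also Table~\ref{tab:rates}). The dependence on $H$ is linear for finite-dimensional classes, and every exponent larger than one occurs for richer classes. Section~\ref{sec:discussion} discusses other filters and the limits of the results.

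\begin{table}[t]
\centering
\caption{Worst-case number of particles for $\epsilon$-optimal planning in the particle-belief MDP, with total reward at most $1$. Constants depend only on $p$. The bound of \citet{lim} can be exponential in $H$ in every row.\label{tab:rates}}
\vspace{.5em}
\begin{tabular}{c|c|c}
$\alpha$-vectors & Summing one-step errors & Necessary and sufficient\\
 & (Proposition~\ref{prop:global}) & (Theorem~\ref{thm:rates})\\ \hline
dimension $d$ & $O(dH^2/\epsilon^2)$ & $\Theta(dH/\epsilon^2)$\\
entropy $d\gamma^{-p}$, $0<p<2$ & $O(dH^2/\epsilon^2)$ & $\Theta(dH^{1+p/2}/\epsilon^2)$\\
entropy $d\gamma^{-p}$, $p>2$ & $O(d(H/\epsilon)^p)$ & $\Theta(d(H/\epsilon)^p)$
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{POMDPs and $\alpha$-Vectors}
\paragraph{POMDPs} An episode has $H$ steps, and the latent state at step $t$ lies in $\Scal_t$. It starts from $s_1\sim\rho$. At step $t$ the agent observes $o_t\sim E(\cdot|s_t)$, takes action $a_t$, and earns a reward $R(s_t,a_t)\ge0$, which it need not observe. The state then moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. The layers $\Scal_t$ are disjoint, so the model may vary with time. We normalize rewards so that $\sum_{t=1}^H\max_{s\in\Scal_t,a}R(s,a)\le1$. All spaces are finite to avoid questions of measurability, but they may be arbitrarily large. A \textit{history-based} policy acts on the observations and actions so far, and $J^\star$ denotes the best expected return of such a policy.

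\paragraph{$\alpha$-Vectors} The $\alpha$-vector of a deterministic history-based policy started at step $t$ maps $s\in\Scal_t$ to its expected remaining return when $s_t=s$ \citep{smallwood}. Let $\Vcal_t\subseteq[0,1]^{\Scal_t}$ be the convex hull of these finitely many functions, with $\Vcal_{H+1}=\{0\}$. These sets are closed under backups: for any rule $\pi(a|o)$ and any choice of $\alpha_{o,a}\in\Vcal_{t+1}$, the function
\begin{equation}\label{eq:backup}
\alpha(s)=\sum_{o,a,s'}E(o|s)\,\pi(a|o)\,P(s'|s,a)\,\big[R(s,a)+\alpha_{o,a}(s')\big]
\end{equation}
belongs to $\Vcal_t$. Indeed, drawing in advance an action and a deterministic continuation for each $o$ writes $\alpha$ as an average of deterministic $\alpha$-vectors.

\paragraph{Additional Notation} For a measure $q$ we write $q(f)=\sum_sq(s)f(s)$. Given a distribution $q$, let $x_1,\dots,x_N$ be i.i.d.\ from $q$, let $\hq$ be their empirical distribution, and let $y_1,\dots,y_N$ be independent uniform signs. The Rademacher complexity of a class $\Fcal$ is
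$$\Rad_N(\Fcal,q)=\EE\sup_{f\in\Fcal}\frac1N\sum_{i=1}^Ny_if(x_i).$$
The \textit{local} Rademacher complexity of the $\alpha$-vectors is
$$
\Loc_N(\sigma)=\sup_{t,\ q,\ \alpha_0\in\Vcal_t}\Rad_N\Big(\big\{\alpha-\alpha_0:\ \alpha\in\Vcal_t,\ q((\alpha-\alpha_0)^2)\le\sigma^2\big\},\ q\Big).
$$

\subsection{The Particle-Belief MDP}
The agent runs the following filter. Its policy $\pi$ may be randomized, and may depend on all the particles, observations, and actions so far.

\begin{mdframed}
\textbf{Bootstrap Filter.} Set $q_1=\rho$. For $t=1,\dots,H$:
\begin{enumerate}
\item Draw a list $\mathbf x_t$ of $N$ i.i.d.\ particles from $q_t$, with empirical distribution $\hq_t$.
\item Receive $o_t$ and reweight: $\hat b_t(s)\propto\hq_t(s)E(o_t|s)$. If all weights vanish, set $\hat b_t=\hq_t$.
\item Take action $a_t$ according to $\pi$, and set $q_{t+1}=\sum_s\hat b_t(s)P(\cdot|s,a_t)$.
\end{enumerate}
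\end{mdframed}

A draw from $q_{t+1}$ is obtained by resampling one weighted particle and making one simulator call. The observations can be supplied in two ways.
\begin{itemize}
\item In the \textbf{real system}, $o_t\sim E(\cdot|s_t)$ is emitted by the true latent state. We write $\PP$ for the law of this process and $J(\pi)$ for its expected return.
\item In the \textbf{particle-belief MDP}, $o_t\sim\sum_s\hq_t(s)E(\cdot|s)$ is emitted by a random particle, and the reward is $\hat b_t(R(\cdot,a_t))$. This is an MDP with state $\hat b_t$. We write $\QQ$ for its law and $\hJ(\pi)$ for its expected return.
\end{itemize}
The second process is the model of \citet{lim} with resampling added. The planner maximizes $\hJ$, and we measure the quality of its model by
$$
\err_N=\sup_\pi|\hJ(\pi)-J(\pi)|\le1 .
$$

\section{Overfitting to the Particles}\label{sec:upper}
All of the error comes from policies that look at the particles. This is a form of the familiar unbiasedness of particle filters.

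\begin{fact}\label{fact:unbiased}
Suppose that from step $t$ on the agent follows a deterministic history-based policy with $\alpha$-vector $\alpha$. In the particle-belief MDP, its expected remaining return given $\mathbf x_t$ is $\hq_t(\alpha)$. In particular, $\hJ(\pi)=J(\pi)$ for every history-based $\pi$.
\end{fact}
\begin{proof}
Use backward induction. Let $a_o$ and $\alpha_o$ be the action and the continuation after observation $o$. Since $\hq_{t+1}$ has conditional mean $q_{t+1}$, the remaining return given $\mathbf x_t$ and $o_t=o$ is $\hat b_t(R(\cdot,a_o))+q_{t+1}(\alpha_o)$. The probability of $o$ is the normalizing constant of $\hat b_t$, so averaging over $o$ gives $\hq_t(\alpha)$.
\end{proof}

Hence $\max_\pi\hJ(\pi)\ge J^\star$, and every optimal policy $\hat\pi$ of the particle-belief MDP satisfies
\begin{equation}\label{eq:loss}
J^\star-J(\hat\pi)\le\err_N .
\end{equation}
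If the MDP is solved only approximately, the optimization error is added to the right-hand side. Fact~\ref{fact:unbiased} also shows why uniform convergence over the $\alpha$-vectors is the property to study.

\begin{proposition}\label{prop:global}
Let $U_t(q)=\max_{\xi=\pm1}\EE\max_{\alpha\in\Vcal_t}\xi\,(\hq-q)(\alpha)$. Every POMDP satisfies
$$U_1(\rho)\le\err_N\le\sum_{t=1}^H\sup_qU_t(q).$$
\end{proposition}
\begin{proof}
For the lower bound, look at $\mathbf x_1$, choose the deterministic history-based policy whose $\alpha$-vector maximizes $\xi(\hq_1-\rho)(\alpha)$, and follow it. Then $J=\EE[\rho(\alpha)]$, while $\hJ=\EE[\hq_1(\alpha)]$ by Fact~\ref{fact:unbiased}. The upper bound is obtained at the end of the proof of Theorem~\ref{thm:main}.
\end{proof}

The upper bound charges each step for the whole class $\Vcal_t$, as if the planner could profit fully from the noise $H$ times in a row. We next show that it cannot.

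\subsection{A Localized Guarantee}

\begin{theorem}\label{thm:main}
For every POMDP and every $N\ge1$,
$$
\err_N\le7H\,\Loc_N\big(H^{-1/2}\big)+14\sqrt{H/N}.
$$
\end{theorem}

The radius has a simple interpretation. A bounded return has variance at most $1$, which leaves $1/H$ per step on average. To gain from the noise in a new list of particles, the planner must bet on the latent state, and each bet uses part of this variance. The proof keeps track of the budget with a slightly risk-averse value function. The risk aversion appears only in the analysis, and the planner is unchanged.

\paragraph{A Concave Potential} Fix $\xi\in\{-1,1\}$ and $\lambda\in[0,1/2]$, and let $u(v)=\xi v-\lambda v^2$. For nonnegative measures $\mu,\nu$ on $\Scal_t$, define
$$
\Phi_t(\mu,\nu)=\max_{\alpha\in\Vcal_t}\big\{\mu(u\circ\alpha)-\xi\,\nu(\alpha)\big\}.
$$
Note that $\Phi_t(c\mu,c\nu)=c\,\Phi_t(\mu,\nu)$ for $c\ge0$.

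Fix a policy $\pi$. Let $h$ range over the records $(\mathbf x_1,o_1,a_1,\dots,\mathbf x_{t-1},o_{t-1},a_{t-1})$, each of which determines $q_t$. Let $\mathbf x$ range over the values of $\mathbf x_t$, each of which determines $\hq_t$. We attach measures on $\Scal_t$ to the two processes, before and after the particles are drawn:
\begin{align*}
\mu_h&=\QQ(h)\,q_t, & \mu_{h,\mathbf x}&=q_t^{\otimes N}(\mathbf x)\,\QQ(h)\,\hq_t,\\
\nu_h&=\PP(h,\ s_t=\cdot\,), & \nu_{h,\mathbf x}&=q_t^{\otimes N}(\mathbf x)\,\nu_h .
\end{align*}
Given $h$, the new particles are independent of the true state, so $\nu_{h,\mathbf x}=\PP(h,\mathbf x,\ s_t=\cdot\,)$. Both families then evolve by the \textit{same} linear map. For $h'=(h,\mathbf x,o,a)$,
\begin{equation}\label{eq:linear}
\mu_{h'}(s')=\sum_s\mu_{h,\mathbf x}(s)\,E(o|s)\,\pi(a|h,\mathbf x,o)\,P(s'|s,a),
\end{equation}
and likewise with $\nu$ in place of $\mu$. For $\nu$ this is the dynamics of the POMDP. For $\mu$ it holds because the $\QQ$-probability of $o$ cancels the normalization of $\hat b_t$, and both sides are zero if all weights vanish. For the same reason, the expected reward at step $t$ under $\QQ$ is
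$$
\hat r_t=\sum_{h,\mathbf x,s,o,a}\mu_{h,\mathbf x}(s)\,E(o|s)\,\pi(a|h,\mathbf x,o)\,R(s,a),
$$
and the expected reward $r_t$ under $\PP$ is the same expression with $\nu$. Finally, set
$$
\Psi_t=\sum_h\Phi_t(\mu_h,\nu_h),\qquad\hat\Psi_t=\sum_{h,\mathbf x}\Phi_t(\mu_{h,\mathbf x},\nu_{h,\mathbf x}).
$$
The first lemma handles observing and acting. It holds however informative the observation is, which is why no likelihood ratio appears in our bounds.

\begin{lemma}[Observing and acting]\label{lem:bayes}
$\hat\Psi_t\ge\Psi_{t+1}+\xi(\hat r_t-r_t)-2\lambda\hat r_t$.
\end{lemma}
\begin{proof}
Fix $(h,\mathbf x)$. For each $h'=(h,\mathbf x,o,a)$, let $\alpha_{o,a}$ attain $\Phi_{t+1}(\mu_{h'},\nu_{h'})$. Let $\alpha\in\Vcal_t$ be their backup in Eq.~\eqref{eq:backup} under the rule $\pi(a|h,\mathbf x,o)$. If $r,v\ge0$ and $r+v\le1$, then
$$u(r+v)=u(v)+\xi r-\lambda r(r+2v)\ge u(v)+(\xi-2\lambda)r.$$
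Since $u$ is concave, Jensen's inequality gives
$$
u(\alpha(s))\ge\sum_{o,a,s'}E(o|s)\,\pi(a|h,\mathbf x,o)\,P(s'|s,a)\,\big[(\xi-2\lambda)R(s,a)+u(\alpha_{o,a}(s'))\big].
$$
Integrate this against $\mu_{h,\mathbf x}$, and subtract $\xi$ times the integral of Eq.~\eqref{eq:backup} against $\nu_{h,\mathbf x}$. The resulting left-hand side is at most $\Phi_t(\mu_{h,\mathbf x},\nu_{h,\mathbf x})$. By Eq.~\eqref{eq:linear}, the right-hand sides sum over $(h,\mathbf x)$ to $(\xi-2\lambda)\hat r_t-\xi r_t+\Psi_{t+1}$.
\end{proof}

The second lemma handles the sampling step. Because $u$ is strongly concave and $\Vcal_t$ is convex, only $\alpha$-vectors close to the current maximizer matter. The proof is in Appendix~\ref{app:upper}.

\begin{lemma}[Drawing particles]\label{lem:sample}
Let $\lambda\in(0,1/2]$, $\sigma>0$, and $\omega=\Loc_N(\sigma)$. For every distribution $q$ and nonnegative measure $\nu$ on $\Scal_t$,
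$$
\EE\,\Phi_t(\hq,\nu)\le\Phi_t(q,\nu)+\Delta,\qquad\text{where}\quad\Delta=\lambda\sigma^2+\frac4{\lambda\sigma^2}\Big(\omega^2+\frac{2\sigma^2+4\omega}N\Big).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma=H^{-1/2}$, $\omega=\Loc_N(\sigma)$, and $\lambda=H\omega+2\sqrt{H/N}$. The claim is that $\err_N\le7\lambda$, so we may assume $\lambda\le1/2$. If $\QQ(h)>0$, homogeneity and Lemma~\ref{lem:sample} give
$$
\sum_{\mathbf x}\Phi_t(\mu_{h,\mathbf x},\nu_{h,\mathbf x})=\QQ(h)\,\EE\,\Phi_t\big(\hq_t,\nu_h/\QQ(h)\big)\le\Phi_t(\mu_h,\nu_h)+\QQ(h)\Delta .
$$
If $\QQ(h)=0$, the sum equals $\Phi_t(\mu_h,\nu_h)$. Hence $\hat\Psi_t\le\Psi_t+\Delta$. Moreover, $\Psi_1=\Phi_1(\rho,\rho)=\max_\alpha\{-\lambda\rho(\alpha^2)\}\le0$ and $\Psi_{H+1}=0$. Summing Lemma~\ref{lem:bayes} over $t$ and using $\hJ(\pi)\le1$, we obtain
$$
\xi\big(\hJ(\pi)-J(\pi)\big)\le2\lambda+H\Delta=3\lambda+\frac4\lambda\Big((H\omega)^2+(2+4H\omega)\frac HN\Big).
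$$
Since $H\omega\le1/2$, the last bracket is at most $(H\omega)^2+4H/N\le\lambda^2$. The theorem follows because $\xi$ and $\pi$ were arbitrary.

With $\lambda=0$ we have directly $\EE\,\Phi_t(\hq,\nu)\le\Phi_t(q,\nu)+U_t(q)$, and the same summation gives the upper bound of Proposition~\ref{prop:global}.
\end{proof}

The proof can be started at any step and from any distribution. The same bound therefore holds for the difference between the optimal Q-values of the particle-belief MDP and those of the POMDP, at every particle belief.

\paragraph{Related Works} The closest results are those of \citet{du} and \citet{lim}. Recent work on robust planning also uses the filter without resampling \citep{kalif}, while \citet{tan} analyze particle-based RL through filter-stability assumptions. For filtering without a planner, long-horizon bounds are known under mixing, stationarity, or moment conditions \citep{delmoral,douc,lindsten}.

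We do not regard the additive upper bound in Proposition~\ref{prop:global} as a new idea. \citet{mcallester} showed that errors from simplifying a belief accumulate at most linearly without any mixing, and \citet{poupart} chose sample sizes by applying concentration bounds to $\alpha$-vectors. In the terminology of \citet{jiang}, $\hq_t(\alpha)$ is the value of a \textit{single-reset} roll-out, while the particle-belief MDP performs \textit{repeated resets}, redrawing the latent state from an approximate belief at every step. That paper bounds the error of repeated resets by the horizon times a one-step error. Theorem~\ref{thm:main} shows that the cost can be much smaller when the approximation comes from sampling.

Our tools come from learning theory: localization \citep{bartlett}, the benefit of convex classes under squared loss \citep{lee}, and offset Rademacher processes \citep{liang}. The variance budget is in the spirit of total-variance arguments for MDPs \citep{azar}. The new step is the potential $\Phi_t$, which is compatible both with Bayesian updates and with localization.

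\section{Lower Bounds and Sharp Rates}\label{sec:lower}
We now turn an arbitrary function class of radius about $H^{-1/2}$ into a POMDP in which the planner overfits at every step.

\begin{example}[A fair game that looks favorable]\label{ex:game}
Fix integers $T,m\ge1$ and a distribution $q$ on a finite set $\Wcal$. Let $\Gcal$ be a finite set of at least two functions $g:\Wcal\to[-1,1]$, each with $q(g^2)\le1/T$. The horizon is $H=T+2$, the action set is $\Gcal$, and rewards occur only at step $H$.

At step $1$ there is a single state. One action \textit{declines} the game and leads deterministically to the reward $1/2+\delta$. The other actions \textit{accept} it. After acceptance, the state at steps $2,\dots,T+1$ is a tuple $(z,j,w,y)$. The fortune $z$ starts at $0$. The label $j\sim\mathrm{Unif}\{1,\dots,m\}$, the point $w\sim q$, and the uniform sign $y$ are drawn independently and afresh at each step. Only $j$ is observed. Action $g$ changes the fortune to
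$$z'=z+y\,g(w)\,\Indi[\,|z|\le2\,].$$
Thus $|z|\le3$ always, and the final reward is $(z+3)/6$.
\end{example}

The sign $y$ is never observed, so in the real system $z$ is a martingale under every policy and accepting is worth exactly $1/2$. Backward induction shows that, for $2\le t\le T+1$, the elements of $\Vcal_t$ are
\begin{equation}\label{eq:game-alpha}
\alpha(z,j,w,y)=\tfrac16\big(z+3+y\,g_j(w)\,\Indi[\,|z|\le2\,]\big),\qquad g_1,\dots,g_m\in\mathrm{conv}(\Gcal),
\end{equation}
with the value $1/2+\delta$ on the declining branch. Also, $\Vcal_H$ is a single function and $\Vcal_1=[1/2,1/2+\delta]$.

\begin{theorem}\label{thm:lower}
Let $n\sim1+\mathrm{Binomial}(N-1,1/m)$, and set
$$\delta=\tfrac1{50}\min\big\{1,\ T\cdot\EE\,\Rad_n(\Gcal,q)\big\}.$$
In Example~\ref{ex:game}, every optimal policy $\hat\pi$ of the particle-belief MDP has $J^\star-J(\hat\pi)=\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When $m=1$ we have $n=N$, and $\Gcal$ may be an arbitrarily fine finite net of any of the localized classes that define $\Loc_N(H^{-1/2})$. In this sense the first term of Theorem~\ref{thm:main} is attained, up to a constant, for every class.

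\subsection{The Horizon Exponent}
We say that the $\alpha$-vectors have \textit{dimension $d$} if every $\Vcal_t$ lies in an affine space of dimension $d$. We say that they have \textit{entropy $d\gamma^{-p}$} if, for all $t$, all distributions $q$, and all $\gamma\in(0,1]$, the set $\Vcal_t$ can be covered by at most $\exp(d\gamma^{-p})$ balls of radius $\gamma$ in $L_2(q)$.

\begin{theorem}[Particle complexity]\label{thm:rates}
Let $H\ge3$ and $N\ge1$. Consider the class of POMDPs whose $\alpha$-vectors satisfy one of the following conditions, together with the corresponding rate $\epsilon_N$:
\begin{enumerate}
\item[(a)] dimension $d\ge1$, with $\epsilon_N=\sqrt{dH/N}$;
\item[(b)] entropy $d\gamma^{-p}$, where $0<p<2$ and $d\ge1+1/p$, with $\epsilon_N=\sqrt{dH^{1+p/2}/N}$;
\item[(c)] entropy $d\gamma^{-p}$, where $p>2$ and $d\ge1+1/p$, with $\epsilon_N=H(d/N)^{1/p}$.
\end{enumerate}
In every POMDP of the class, every optimal policy $\hat\pi$ of the particle-belief MDP satisfies
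$$J^\star-J(\hat\pi)\le\err_N\le C\epsilon_N.$$
In some POMDP of the class with two actions, every such policy satisfies
$$J^\star-J(\hat\pi)\ge c\min\{1,\epsilon_N\}.$$
The constants $C,c>0$ are absolute in (a), and depend only on $p$ otherwise. For $p=2$, the statement holds with $\epsilon_N=H\sqrt{d/N}$ and an extra factor $\log(eN)$ in the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Solving for $N$ gives Table~\ref{tab:rates} for all $\epsilon<c$. For $p<2$ the error decays at the Monte-Carlo rate $N^{-1/2}$ regardless of $p$, and the richness of the class shows up in the exponent of the horizon.

\subsection{Case Study: Large and Smooth Latent Spaces}
The conditions of Theorem~\ref{thm:rates} can often be checked from the one-step model. In both cases below, the filter does not need to know the structure that is being used.

\paragraph{Few Effective States} Suppose that each layer can be partitioned into $d$ groups such that the emission, the reward, and the law of the next group depend on the state only through its group. By Eq.~\eqref{eq:backup} and backward induction, every $\alpha$-vector is constant on groups. Hence $O(dH/\epsilon^2)$ particles suffice, however many states each group contains. More generally, it is enough to have linear spaces of dimension $d$ that are closed under Eq.~\eqref{eq:backup}.

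\paragraph{Smooth Models} Let $\Scal_t\subset[0,1]^k$ be an arbitrarily fine grid, and let $\beta\ge1$ be an integer. Suppose that $R(s,a)$, $E(\cdot|s)$, and $P(\cdot|s,a)$ extend to functions of $s\in[0,1]^k$ whose partial derivatives of orders $0,\dots,\beta$ are continuous and bounded by $L$. For $E$ and $P$ the bound is in $\ell_1$ norm. A deterministic $\alpha$-vector has the form $\sum_oE(o|s)G_o(s)$, where
$$G_o(s)=R(s,a_o)+\sum_{s'}P(s'|s,a_o)\alpha_o(s').$$
As $\alpha_o\in[0,1]$, the derivatives of $G_o$ are bounded by $2L$. By the Leibniz rule, those of the $\alpha$-vector are bounded by $2^{\beta+1}L^2$, independently of $H$. Such a class has sup-norm entropy $O(\gamma^{-k/\beta})$ \citep[Theorem 2.7.1]{vdvw}. With constants that depend only on $k,\beta,L$, it therefore suffices to take
$$
N=O\big(H^{1+k/(2\beta)}/\epsilon^2\big)\quad\text{if }2\beta>k,\qquad N=O\big((H/\epsilon)^{k/\beta}\big)\quad\text{if }2\beta<k .
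$$
The dynamics may be nonlinear and need not mix. For instance, the state may be trapped forever in one of several regions.

\section{Further Discussions}\label{sec:discussion}
\subsection{The Role of Resampling}
The lower bounds cannot be avoided by resampling less often. Take Example~\ref{ex:game} with no informative observations ($m=1$), with $q$ uniform on $m'$ points, and with $\Gcal=\{-\eta,\eta\}^{m'}$. It has the same $\alpha$-vectors as the two-action instance with $m'$ labels in Appendix~\ref{app:lower}. It also has the same $\delta$: the maximum in $\Rad_N(\Gcal,q)$ splits over the $m'$ points, and the number of samples that share a point with a given sample, counting that sample, is $1+\mathrm{Binomial}(N-1,1/m')$.

In this instance all weights remain equal. The proof of Theorem~\ref{thm:lower} then uses only that the pairs $(w,y)$ are fresh and that resampling preserves the expected empirical distribution of $z$. The lower bounds of Theorem~\ref{thm:rates} thus hold, with this larger action set, for any unbiased resampling scheme, and also for the model of \citet{lim}, which does not resample.

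\subsection{Scope of the Guarantees}
Our results concern the size of the particle set. They do not bound the cost of solving the particle-belief MDP, and they assume that the simulator describes the real system correctly. The rates are worst-case over a class, so a bound based on mixing or on small importance weights can be better for a particular POMDP. Finally, the lower bounds apply to planners that optimize the particle-belief MDP. We leave open whether a planner that deliberately corrects for overfitting can achieve a smaller horizon exponent.

\begin{thebibliography}{99}\small
\bibitem[Azar et al.(2013)]{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \textit{Machine Learning}, 2013.
\bibitem[Bartlett et al.(2005)]{bartlett} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \textit{Annals of Statistics}, 2005.
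\bibitem[Boucheron et al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Caduri Kalif and Indelman(2026)]{kalif} E.~Caduri Kalif and V.~Indelman. Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173, 2026.
\bibitem[Del Moral and Guionnet(2001)]{delmoral} P.~Del Moral and A.~Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \textit{Annales de l'Institut Henri Poincar\'e}, 2001.
\bibitem[Douc et al.(2014)]{douc} R.~Douc, E.~Moulines, and J.~Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. \textit{Annals of Applied Probability}, 2014.
\bibitem[Du et al.(2021)]{du} S.~S. Du, W.~Hu, Z.~Li, R.~Shen, Z.~Song, and J.~Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? \textit{UAI}, 2021.
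\bibitem[Gordon et al.(1993)]{gordon} N.~J. Gordon, D.~J. Salmond, and A.~F.~M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \textit{IEE Proceedings F}, 1993.
\bibitem[Jiang(2025)]{jiang} N.~Jiang. Selecting belief-state approximations in simulators with latent states. arXiv:2511.20870, 2025.
\bibitem[Lee et al.(1998)]{lee} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. The importance of convexity in learning with squared loss. \textit{IEEE Transactions on Information Theory}, 1998.
\bibitem[Liang et al.(2015)]{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \textit{COLT}, 2015.
\bibitem[Lim et al.(2023)]{lim} M.~H. Lim, T.~J. Becker, M.~J. Kochenderfer, C.~J. Tomlin, and Z.~N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. \textit{Journal of Artificial Intelligence Research}, 2023.
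\bibitem[Lindsten et al.(2015)]{lindsten} F.~Lindsten, R.~Douc, and E.~Moulines. Uniform ergodicity of the particle Gibbs sampler. \textit{Scandinavian Journal of Statistics}, 2015.
\bibitem[McAllester and Singh(1999)]{mcallester} D.~A. McAllester and S.~Singh. Approximate planning for factored POMDPs using belief state simplification. \textit{UAI}, 1999.
\bibitem[Meir and Zhang(2003)]{meir} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \textit{Journal of Machine Learning Research}, 2003.
\bibitem[Poupart et al.(2001)]{poupart} P.~Poupart, L.~E. Ortiz, and C.~Boutilier. Value-directed sampling methods for monitoring POMDPs. \textit{UAI}, 2001.
\bibitem[Smallwood and Sondik(1973)]{smallwood} R.~D. Smallwood and E.~J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \textit{Operations Research}, 1973.
\bibitem[Srebro et al.(2010)]{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \textit{NeurIPS}, 2010.
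\bibitem[Sunberg and Kochenderfer(2018)]{sunberg} Z.~N. Sunberg and M.~J. Kochenderfer. Online algorithms for POMDPs with continuous state, action, and observation spaces. \textit{ICAPS}, 2018.
\bibitem[Szarek(1976)]{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \textit{Studia Mathematica}, 1976.
\bibitem[Tan and Xu(2026)]{tan} K.~Tan and Z.~Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.
\bibitem[Thrun(1999)]{thrun} S.~Thrun. Monte Carlo POMDPs. \textit{NeurIPS}, 1999.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} A.~W. van der Vaart and J.~A. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Proof of Section~\ref{sec:upper}}\label{app:upper}
We first record a standard inequality. Let $\Fcal$ be a bounded class, let $c_f\ge0$ be constants, and let $\varphi$ be $L$-Lipschitz on an interval that contains the values of all $f\in\Fcal$. Then
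\begin{align}
\EE\sup_f\big\{(\hq-q)(\varphi\circ f)-c_f\big\}
&\le\EE\sup_f\Big\{\frac2N\sum_iy_i\varphi(f(x_i))-c_f\Big\}\nonumber\\
&\le\EE\sup_f\Big\{\frac{2L}N\sum_iy_if(x_i)-c_f\Big\}.\label{eq:contract}
\end{align}
The first step is symmetrization, with $c_f$ split equally between the sample and the ghost sample. The second is the contraction inequality with an additive term \citep[Lemma 5]{meir}. In particular, if every $f\in\Fcal$ has $|f|\le1$ and $q(f^2)\le\sigma^2$, the choice $\varphi(v)=v^2$ and $c_f=0$ gives
\begin{equation}\label{eq:radius}
\EE\sup_f\hq(f^2)\le\sigma^2+4\,\Rad_N(\Fcal,q).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\alpha^\star$ maximize $F(\alpha)=q(u\circ\alpha)-\xi\nu(\alpha)$ over $\Vcal_t$, and write $f=\alpha-\alpha^\star$ for $\alpha\in\Vcal_t$. Since $u$ is quadratic, there is a linear functional $\ell$ such that
$$F(\alpha^\star+\theta f)=F(\alpha^\star)+\theta\ell(f)-\lambda\theta^2q(f^2).$$
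By convexity, $\alpha^\star+\theta f\in\Vcal_t$ for $\theta\in[0,1]$. The optimality of $\alpha^\star$ then forces $\ell(f)\le0$, so $F(\alpha)\le F(\alpha^\star)-\lambda q(f^2)$. Therefore
$$
\Phi_t(\hq,\nu)-\Phi_t(q,\nu)\le\max_\alpha\big\{(\hq-q)(u\circ\alpha)-\lambda q(f^2)\big\}.
$$
The function $u$ is $2$-Lipschitz on $[0,1]$. Apply Eq.~\eqref{eq:contract} to the class $\Vcal_t$, and subtract the mean-zero term $\frac4N\sum_iy_i\alpha^\star(x_i)$. This gives
\begin{equation}\label{eq:offset}
\EE\,\Phi_t(\hq,\nu)-\Phi_t(q,\nu)\le\EE\max_\alpha\Big\{\frac4N\sum_iy_if(x_i)-\lambda q(f^2)\Big\}.
\end{equation}
Define
$$\Fcal=\{f\in\Vcal_t-\alpha^\star:\ q(f^2)\le\sigma^2\},\qquad Z=\max_{f\in\Fcal}\frac1N\sum_iy_if(x_i).$$
Then $Z\ge0$ and $\EE Z\le\omega$. For any $f\in\Vcal_t-\alpha^\star$, put $\kappa=\max\{1,\sqrt{q(f^2)}/\sigma\}$. Convexity gives $f/\kappa\in\Fcal$, so
$$
\frac4N\sum_iy_if(x_i)\le4\kappa Z\le\lambda\sigma^2\kappa^2+\frac{4Z^2}{\lambda\sigma^2}\le\lambda\sigma^2+\lambda q(f^2)+\frac{4Z^2}{\lambda\sigma^2}.
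$$
The right-hand side of Eq.~\eqref{eq:offset} is thus at most $\lambda\sigma^2+4\,\EE[Z^2]/(\lambda\sigma^2)$.

It remains to bound the variance of $Z$. Let $Z_i'$ be its value when $(x_i,y_i)$ is replaced by an independent copy $(x_i',y_i')$. The Efron--Stein inequality states that $\mathrm{Var}(Z)\le\sum_i\EE[(Z-Z_i')_+^2]$ \citep[Theorem 3.1]{blm}. If $\hat f$ attains $Z$, then
$$Z-Z_i'\le\frac1N\big(y_i\hat f(x_i)-y_i'\hat f(x_i')\big).$$
Averaging the square of the right-hand side over the copy gives $(\hat f(x_i)^2+q(\hat f^2))/N^2$. Together with Eq.~\eqref{eq:radius}, this yields
$$
\mathrm{Var}(Z)\le\frac{\EE[\hq(\hat f^2)]+\sigma^2}N\le\frac{2\sigma^2+4\omega}N .
$$
Hence $\EE[Z^2]\le\omega^2+(2\sigma^2+4\omega)/N$, which proves the lemma.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\varrho_k=\Rad_k(\Gcal,q)\ge0$ for $k\ge1$, and set $\varrho_0=0$. For $1\le k\le l$ we have $\varrho_k\ge\varrho_l$, because a mean of $l$ terms is the average of the means over all subsets of size $k$. We may assume $\delta>0$, since otherwise all policies have the same real value.

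We exhibit a policy that accepts the game and has $\hJ>1/2+\delta$. Consider a step $t\in\{2,\dots,T+1\}$ of the particle-belief MDP after acceptance. The observation is the label of a uniformly chosen particle. The belief $\hat b_t$ is uniform over the \textit{survivors}, that is, the particles that carry this label. Their number $n$ has law $1+\mathrm{Binomial}(N-1,1/m)$. The set of survivors is independent of the past and of the particles' coordinates $(z_i,w_i,y_i)$. In particular, $\EE[\hat b_t(\psi)]=\EE[q_t(\psi)]$ for every function $\psi$ of $z$.

Call a survivor \textit{active} if $|z_i|\le2$, and let $k$ be the number of active survivors. The policy takes the action
$$\hat g\in\arg\max_{g\in\Gcal}\sum_{i\text{ active}}y_i\,g(w_i),$$
breaking ties by a fixed order on $\Gcal$. Condition on the past, the survivors, and all the $z_i$. The active pairs $(w_i,y_i)$ are still i.i.d., and $\hat g$ is a symmetric function of them. By symmetry and by Eq.~\eqref{eq:radius}, respectively, the conditional expectations satisfy
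$$
\EE[y_i\hat g(w_i)]=\varrho_k\quad\text{for each active }i,\qquad\EE\sum_{i\text{ active}}\hat g(w_i)^2\le k\Big(\frac1T+4\varrho_k\Big).
$$
Let $M_t=\EE[q_t(z)]$ and $V_t=\EE[q_t(z^2)]$, so that $M_2=V_2=0$. The first identity gives
\begin{equation}\label{eq:drift}
M_{t+1}-M_t=\EE\Big[\frac kn\varrho_k\Big]\ge\EE\Big[\frac kn\varrho_n\Big]=\EE\big[q_t(|z|\le2)\big]\cdot\EE[\varrho_n].
\end{equation}
The squared fortune of an active particle changes by $2z_iy_i\hat g(w_i)+\hat g(w_i)^2$, where $|z_i|\le2$. Thus
$$
V_{t+1}-V_t\le\EE\Big[\frac kn\Big(4\varrho_k+\frac1T+4\varrho_k\Big)\Big]\le\frac1T+8(M_{t+1}-M_t).
$$
Since $M_t$ is nondecreasing, $V_t\le1+8M_H$ for all $t$.

If $M_H\le1/8$, then $V_t\le2$, and Markov's inequality gives $\EE[q_t(|z|\le2)]\ge1/2$. Summing Eq.~\eqref{eq:drift} over the $T$ steps then gives $M_H\ge T\,\EE[\varrho_n]/2$. In either case $M_H\ge\frac18\min\{1,T\,\EE[\varrho_n]\}$, so our policy has
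$$
\hJ=\frac12+\frac{M_H}6\ge\frac12+\frac1{48}\min\{1,T\,\EE[\varrho_n]\}>\frac12+\delta .
$$
Declining is worth $1/2+\delta$ in both processes. Every optimal policy of the particle-belief MDP therefore accepts, and its real value is $1/2=J^\star-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, upper bounds]
Since $\err_N\le1$, we may assume that $\epsilon_N$ is smaller than a suitable constant, and in particular that $N\ge d$. Then $\sqrt{H/N}\le\epsilon_N$ in every case. Let $\Fcal$ be any of the localized classes in the definition of $\Loc_N(H^{-1/2})$, let $q$ be its distribution, and put $\omega=\Rad_N(\Fcal,q)$. By Theorem~\ref{thm:main} and Eq.~\eqref{eq:loss}, it suffices to prove that $H\omega=O(\epsilon_N)$.

For (a), let $\phi$ be the vector of functions in an $L_2(q)$-orthonormal basis of the span of $\Fcal$. It has at most $d$ entries. By Cauchy--Schwarz,
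$$\omega\le H^{-1/2}\,\EE\Big\|\frac1N\sum_iy_i\phi(x_i)\Big\|_2\le\sqrt{\frac d{HN}}.$$

For the other cases we use Dudley's bound in its truncated form \citep{srebro}. Fix the sample, let $\hat\sigma^2=\sup_f\hq(f^2)\le1$, and let $\mathcal N(\gamma)$ be the covering number of $\Fcal$ in $L_2(\hq)$. There is an absolute constant $C_0$ such that, for every $\gamma_0\ge0$,
$$
\EE_y\sup_f\frac1N\sum_iy_if(x_i)\le C_0\Big(\gamma_0+\frac1{\sqrt N}\int_{\gamma_0}^{\max\{\gamma_0,\hat\sigma\}}\sqrt{\log\mathcal N(\gamma)}\,\mathrm d\gamma\Big).
$$
Here $\log\mathcal N(\gamma)\le d\gamma^{-p}$, because $\Fcal$ is contained in a translate of $\Vcal_t$.

For (b), take $\gamma_0=0$. Jensen's inequality and Eq.~\eqref{eq:radius} give, for a constant $C_p$,
$$
\omega\le C_p\sqrt{d/N}\ \EE\big[\hat\sigma^{1-p/2}\big]\le C_p\sqrt{d/N}\,\big(1/H+4\omega\big)^{1/2-p/4}.
$$
Multiplying by $H$ yields $H\omega\le C_p\epsilon_N(1+4H\omega)^{1/2-p/4}\le C_p\epsilon_N(1+4H\omega)$. When $C_p\epsilon_N\le1/8$, this implies $H\omega\le2C_p\epsilon_N$.

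For (c), take $\gamma_0=(d/N)^{1/p}$ and extend the integral to $1$. Both terms are $O(\gamma_0)$, so $H\omega=O(\epsilon_N)$. For $p=2$, the same choice gives $\omega=O(\sqrt{d/N}\log(eN))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, lower bounds]
Use Example~\ref{ex:game} with $T=H-2\ge H/3$, a one-point set $\Wcal$, and the two actions $\Gcal=\{-\eta,\eta\}$, where $0<\eta\le T^{-1/2}$. Khinchin's inequality $\EE|y_1+\dots+y_n|\ge\sqrt{n/2}$ \citep{szarek} and Jensen's inequality give
$$
\EE[\varrho_n]\ge\eta\,\EE\big[(2n)^{-1/2}\big]\ge\frac\eta{\sqrt{2(1+N/m)}}\ge\frac\eta2\min\big\{1,\sqrt{m/N}\big\}.
$$
By Theorem~\ref{thm:lower}, the loss is
\begin{equation}\label{eq:delta}
\delta\ge\frac1{100}\min\big\{1,\ T\eta,\ T\eta\sqrt{m/N}\big\}.
\end{equation}
By Eq.~\eqref{eq:game-alpha}, for $2\le t\le T+1$ the set $\Vcal_t$ is the image of the cube $[-\eta,\eta]^m$ under an affine map that does not increase sup-norm distances.

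For (a), take $m=d$ and $\eta=T^{-1/2}$. Every $\Vcal_t$ has dimension at most $d$, and Eq.~\eqref{eq:delta} gives $\delta\ge\frac1{100}\min\{1,\sqrt{dT/N}\}$.

For the entropy classes, let $K=1+1/p$, so that $\log\lceil v\rceil\le Kv^p$ for all $v>0$. Since $d\ge K$ and $\eta\le1$, we may take
$$m=\lfloor d\eta^{-p}/K\rfloor\ge\frac{d\eta^{-p}}{2K}.$$
The sup-norm entropy of the cube at scale $\gamma$ is at most $m\log\lceil\eta/\gamma\rceil\le d\gamma^{-p}$. That of the interval $\Vcal_1$ is at most $\log\lceil1/\gamma\rceil\le d\gamma^{-p}$. The POMDP therefore belongs to the class.

For $p\le2$, choose $\eta=T^{-1/2}$. Then Eq.~\eqref{eq:delta} gives
$$\delta\ge\frac1{100}\min\Big\{1,\ \sqrt{\frac{dT^{1+p/2}}{2KN}}\Big\}.$$
For $p>2$, choose $\eta=\min\{1/T,(d/N)^{1/p}\}$. Then $m\ge N/(2K)$, and Eq.~\eqref{eq:delta} gives
$$\delta\ge\frac1{100\sqrt{2K}}\min\big\{1,\ T(d/N)^{1/p}\big\}.$$
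Since $T\ge H/3$, each of these bounds is at least $c\min\{1,\epsilon_N\}$.
\end{proof}

\end{document}
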